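# Distributed Scheduling via a Doubling Rule

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the theorem of Panconesi and Sozio on distributed scheduling. Processors in a synchronous network own jobs with lengths, profits and time windows, and compete for resources that run one job at a time. The theorem says that a $1/(20+\epsilon)$ fraction of the optimum profit can be obtained with a number of maximal independent set (MIS) computations that is polylogarithmic in the ranges of the lengths and profits. Assuming that the processors know these ranges, we obtain a fraction $1/16$ and save a factor $1/\epsilon$ in the number of rounds. The algorithm accepts a placement of a job only if it is worth at least twice the conflicting placements accepted before it. It uses no linear program, no modified weights and no stack, and its analysis consists of two counting arguments.

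## Categories and Subject Descriptors

F.2 [Analysis of Algorithms and Problem Complexity]; C.2.4 [Distributed Systems]

## General Terms

Algorithms, Theory

## Keywords

Distributed Algorithms, Scheduling, Greedy Algorithms, Maximal Independent Set

## 1. INTRODUCTION

In this paper we revisit a scheduling problem whose distributed study was begun by Panconesi and Sozio [1]. Each processor owns some jobs and has access to some resources. A job earns a profit if it runs without interruption, inside one of its time windows, on a resource accessible to its owner. No resource can run two jobs at once, and the aim is to earn as much as possible. Processors can talk to each other only if they share a resource. Precise definitions are in § 2.

Let $L_{\min},L_{\max}$ and $P_{\min},P_{\max}$ be the extreme lengths and profits, and let $e_{\max}$ be the latest end-time. Let $T$ be the number of rounds needed for an MIS computation in the graph of conflicts between placements of jobs. The main theorem of [1] gives a $1/(20+\epsilon)$-approximation in

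$$O\left(\frac{T}{\epsilon}\log\frac{L_{\max}}{L_{\min}}\log\frac{P_{\max}}{P_{\min}}\right)$$

rounds, with messages of $O(\log e_{\max}+\log P_{\max})$ bits. We prove it in the following stronger form, for processors that know the ranges of the lengths and profits.

- The approximation guarantee is $1/16$.
- The number of rounds is $O\left(T\log\frac{L_{\max}}{L_{\min}}\log\frac{P_{\max}}{P_{\min}}\right)$.
- Messages have $O(\log e_{\max}+\log P_{\max})$ bits. As in [1], they are counted per job and outside the MIS subroutine.

The algorithm is deterministic except possibly for the subroutine, and any of the subroutines considered in [1] may be used.

Our main interest is in the proof. The argument of [1] raises dual variables until every dual constraint is approximately satisfied, storing independent sets on a distributed stack. It then bounds the depth of the stack through chains of growing profits, unwinds the stack, and appeals to weak duality. Here all of this is replaced by one test on the original profits. The MIS computations follow a timetable fixed in advance, so there is no termination argument. The final schedule is read off locally, so there is no reverse pass.

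**Related work:** The distributed algorithms closest to ours all maintain dual variables or residual weights, and then build the solution in reverse order. The journal version of [1] treats jobs that use a fraction of a resource, as well as matchings [2]. Chakaravarthy, Roy and Sabharwal [3] refine the primal-dual framework of [1] and reach the guarantee $1/(4+\epsilon)$, which is better than ours. Bar-Yehuda, Censor-Hillel, Ghaffari and Schwartzman [4] give a local-ratio algorithm for weighted independent sets, in which one MIS computation empties a layer of residual weights.

The ingredients we use have earlier sources. Grouping by length, and the geometric fact behind Observation 1, come from [1]. That observation is a form of inductive independence [5]. Spending one MIS on each weight class is an idea we take from [4]. Accepting an item that outweighs its rivals by a constant factor is a well-known sequential rule, and so is accounting separately for rejected and evicted items. See Bar-Noy, Guha, Naor and Schieber [6] and Erlebach and Spieksma [7] for scheduling, Feigenbaum et al. [8] for matchings, and the preemptive greedy algorithm of Chekuri and Quanrud [9] for inductively independent graphs. Those rules compare an item with the current solution. We compare it with everything accepted so far, as stack algorithms do with residual weights. Our contribution is to show that this rule, applied to whole classes in parallel, is enough for the distributed theorem. No result of these papers is used in the proof.

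## 2. PRELIMINARIES

We follow the terminology of [1]. An *instance* $I$ is one admissible way to run a job. It specifies a resource $r(I)$ accessible to the job's owner, a closed interval $[s(I),e(I)]$ with integer endpoints $0\le s(I)<e(I)\le e_{\max}$, and a positive integer profit $p(I)$. Its length is $|I|=e(I)-s(I)$. Instances of the same job may differ in length and in profit. For a set $X$ of instances, $p(X)$ is the sum of their profits.

Two instances *conflict* if they belong to the same job, or if they use the same resource and their intervals meet. We write $N(I)$ for the set of instances that conflict with $I$, including $I$ itself. The *conflict graph* joins distinct conflicting instances. A feasible schedule is an independent set of this graph, and $OPT$ is the largest profit of a feasible schedule.

Computation proceeds in synchronous rounds. In each round a processor may send messages to the processors with which it shares a resource. The bit count in [1] is made for a single job and does not include addresses, and we count in the same way. Thus a processor sends separate messages for its separate jobs, and the receiver knows from which job and through which resource a message comes. To keep in step, the processors know $L_{\min},L_{\max},P_{\min}$ and $P_{\max}$ (see also Remark 1).

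We are given a subroutine that computes an MIS of any induced subgraph of the conflict graph in $T\ge1$ rounds. Each processor tells the subroutine which of its own instances take part, and learns which of them are chosen (see also Remark 2). Logarithms are binary, and inside $O(\cdot)$ they are taken to be at least 1.

## 3. THE DISTRIBUTED ALGORITHM

To motivate the algorithm, consider one long instance that covers many disjoint short ones. If we serve the most profitable instance first, the long one may block short ones of far greater total value. If we commit to short instances first, a nearly worthless one may block a valuable long one. We therefore go from short to long, but let a newcomer displace its rivals when it is worth at least twice as much as all of them together.

**Definition 1 (Classes).** *The class of an instance $I$ is the pair*

$$\left(\left\lfloor\log\frac{|I|}{L_{\min}}\right\rfloor,\ \left\lfloor\log\frac{p(I)}{P_{\min}}\right\rfloor\right).$$

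There are

$$K=\left(1+\left\lfloor\log\frac{L_{\max}}{L_{\min}}\right\rfloor\right)\left(1+\left\lfloor\log\frac{P_{\max}}{P_{\min}}\right\rfloor\right)$$

possible classes. We number them $1,\dots,K$ in lexicographic order and write $t(I)$ for the number of the class of $I$. We need only two properties of this numbering:

$$t(I)\ge t(J)\ \Longrightarrow\ |I|>|J|/2, \tag{1}$$

$$t(I)=t(J)\ \Longrightarrow\ p(I)<2p(J). \tag{2}$$

The algorithm spends one step on each class and builds a set $A$ of *accepted* instances. This set only grows, and it need not be feasible. At the end, every conflict inside $A$ is settled against the instance that was accepted earlier.

---

**Algorithm 1** The doubling rule

1. Set $A:=\emptyset$.
2. For $t=1,\dots,K$:
   - (a) Call an instance $I$ of class $t$ *active* if $p(I)\ge 2\,p(A\cap N(I))$.
   - (b) Compute an MIS of the conflict graph induced by the active instances of class $t$, and add it to $A$.
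3. Output the set $S$ of those instances of $A$ that conflict with no instance accepted in a later step.

---

## 4. ANALYSIS

From now on $A$ is the final set of accepted instances. For any instance $I$, let

$$B(I)=\{J\in A\cap N(I): t(J)<t(I)\},\qquad C(I)=\{J\in A\cap N(I): t(J)\le t(I)\}.$$

These are the accepted instances that conflict with $I$ just before and just after step $t(I)$. In particular, $I$ is active exactly when $p(I)\ge 2p(B(I))$. We begin with two observations.

**Observation 1.** *For any instance $J$, a feasible schedule contains at most four instances $I\in N(J)$ with $t(I)\ge t(J)$.*

At most one of them belongs to the job of $J$. The others are pairwise disjoint intervals on $r(J)$ that meet $J$. At most one of these contains $s(J)$, and at most one contains $e(J)$. The rest lie inside $J$, and by (1) there is room there for only one.

**Observation 2.** *Every instance $I$ satisfies $p(I)<2p(C(I))$.*

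If $I$ is not active, then $p(I)<2p(B(I))\le 2p(C(I))$. If $I$ is active, then by maximality the MIS of step $t(I)$ contains some $J\in N(I)$, possibly $I$ itself. This $J$ lies in $C(I)$, and $p(I)<2p(J)$ by (2).

The next two lemmas compare $A$ first with the optimum and then with the output.

**Lemma 1.** $OPT\le 8\,p(A)$.

**PROOF.** Let $O$ be an optimal schedule. By Observation 1, each $J\in A$ lies in $C(I)$ for at most four instances $I\in O$. Hence, by Observation 2,

$$OPT=\sum_{I\in O}p(I)\le 2\sum_{I\in O}p(C(I))\le 8\,p(A).\qquad\blacksquare$$

**Lemma 2.** *The schedule $S$ is feasible, and $p(S)\ge p(A)/2$.*

**PROOF.** Each step accepts an independent set. So two distinct conflicting members of $A$ are accepted in different steps, and the earlier one is not in $S$. Thus $S$ is feasible.

Every member of $A\setminus S$ lies in $B(I)$ for some $I\in A$, and every $I\in A$ was active. Hence

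$$p(A\setminus S)\le\sum_{I\in A}p(B(I))\le\sum_{I\in A}\frac{p(I)}{2}=\frac{p(A)}{2}.\qquad\blacksquare$$

It remains to account for the communication.

**Lemma 3.** *Algorithm 1 can be run in $K(T+1)$ rounds. Outside the MIS subroutine, every message has $O(\log e_{\max}+\log P_{\max})$ bits.*

**PROOF.** After each MIS computation we spend one round on announcements. The owner of each newly accepted instance $J$ sends $(s(J),e(J),p(J))$ to all processors with access to $r(J)$. An independent set contains at most one instance of each job, so each job makes at most one announcement per step.

An accepted instance that conflicts with $I$ either belongs to the job of $I$ or uses the resource $r(I)$. In both cases the owner of $I$ knows of it, and knows the step in which it was accepted. Lines 2(a) and 3 therefore need no further communication. ∎

The three lemmas give the theorem.

**Theorem 1.** *In the model of § 2, Algorithm 1 computes a feasible schedule of profit at least $OPT/16$ in*

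$$O\left(T\log\frac{L_{\max}}{L_{\min}}\log\frac{P_{\max}}{P_{\min}}\right)$$

*rounds, where $T$ is the time of the MIS subroutine. Every message sent outside the subroutine has $O(\log e_{\max}+\log P_{\max})$ bits.*

Since $1/16>1/(20+\epsilon)$ for every $\epsilon>0$, this contains Theorem 1 of [1]. The analysis holds for every choice of the maximal independent sets. If the subroutine is randomized and each call fails with probability at most $\delta$, the conclusion holds with probability at least $1-K\delta$.

We close with two remarks showing that our conventions ask for no more than those of [1].

**Remark 1.** The algorithm of [1] uses $L_{\min}$ and $L_{\max}$ explicitly, while the duration of its phases depends only on the ratio $P_{\max}/P_{\min}$. A bound $\rho$ on this ratio is enough for us too. Put $q=1+\lceil\log\rho\rceil$, and take $\lfloor\log p(I)\rfloor \bmod q$ as the second coordinate of the class. The values $\lfloor\log p(I)\rfloor$ lie among $q$ consecutive integers, so (2) still holds. Property (1) is unaffected, and the second factor of $K$ becomes $q$.

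**Remark 2.** A subroutine may expect each processor to know the edges at its active instances. In [1] these are obtained from an initial exchange of job descriptions, and the same exchange serves here. Let every job first send its description to the neighbouring processors. Whenever one of its instances is accepted, let it also report the profit through its other resources, in the same round as the announcement. A processor with access to $r$ then knows all instances on $r$ and the profits of all accepted instances that conflict with them. It can thus tell which instances on $r$ are active, and so it knows the required edges. This costs one extra round. For a job with one window, one length and one profit, which is the case counted in [1], the description has $O(\log e_{\max}+\log P_{\max})$ bits. For more elaborate jobs only this first message grows, as it does in [1].
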